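# Markovianity of the Hidden Field in Pairwise and Triplet Markov Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A Pairwise Markov Field (PMF) is a pair $(x,y)$ of random fields which is jointly Markovian. We ask when the hidden field $x$ is itself Markovian. We first consider stationary finite-valued PMF on $\mathbb Z^d$, $d\ge2$, with a strictly positive, isotropic, nearest-neighbour interaction. We show that $x$ is a nearest-neighbour Markov field if and only if the law of $x_0$, given $(x,y)$ at the neighbouring sites, does not involve $y$. Moreover, if $x$ is Markovian of some finite order, then this order is at most two, and a second local test decides whether this happens. Both results hold whatever the strength of the interaction. They extend to continuous states if the interaction is bounded and continuous and the field is the limit of its finite-lattice versions. We next show that on $\mathbb Z^2$ the question becomes undecidable when either the isotropy or the nearest-neighbour assumption is removed.

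## 1 Introduction

Statistical image processing commonly describes a hidden field $x$ and an observed field $y$ by a Hidden Markov Field (HMF), in which $x$ is Markovian (Geman and Geman 1984). Bayesian restoration only needs the Markovianity of the pair $(x,y)$. This has led to Pairwise Markov Fields (Pieczynski and Tebbache 2000), and then to Triplet Markov Fields (TMF), which contain a third, auxiliary field (Pieczynski et al. 2002). To know what these extensions add, one has to know when a marginal of a Markov field is Markovian.

For chains, Desbouvries and Pieczynski (2003) gave a local sufficient condition, together with a local necessary one for Gaussian chains with scalar observations. Their search for local conditions is the starting point of this work. Exact criteria are available for stationary reversible chains (Burke and Rosenblatt 1958; Kemeny and Snell 1960; Pieczynski 2007), and linear algebra settles the case of finite chains (Gurvits and Ledoux 2005).

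Much less is known for fields. Their marginals form a very large class (Künsch et al. 1995), and particular examples are known to be non-Markovian or even non-Gibbsian (van Enter et al. 1993; Häggström 2003). The closest general results we know of are the sufficient conditions of Geiger and Al-Bashabsheh (2020). Necessity is harder, because the law of $x$ involves a sum over an infinite lattice, in which cancellations may occur.

We show: (i) that for strictly positive, isotropic, nearest-neighbour PMF in dimension $d\ge2$, under either of the assumptions (H1), (H2) below, a one-site condition is necessary and sufficient; (ii) that in these models $x$ is Markovian of order one, of order two, or of no order; and (iii) that in dimension two no algorithm can decide the question once either the isotropy or the nearest-neighbour assumption is removed.

The proof of (i) and (ii) borrows the idea of reflection positivity (Osterwalder and Schrader 1973; Fröhlich et al. 1978), and uses diagonal reflections as Messager and Miracle-Solé (1977) did. Its main step is a lattice counterpart of the theorem of Reeh and Schlieder (1961). The proof of (iii) encodes tilings, as has been done for stationary laws (Wang and Navascués 2017) and for tensor networks (Scarpa et al. 2020). Here the encoding has to work without forbidding any configuration.

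Section 2 sets up the model. Section 3 gives the criterion and describes the models which satisfy it. Section 4 deals with undecidability, and section 5 with TMF. The longer proofs are in the appendices.

## 2 Pairwise Markov Fields

Let $|v|$ be the $\ell^1$ norm on $\mathbb Z^d$. An edge joins two sites at distance 1, and $\partial\Lambda$ is the set of sites outside $\Lambda$ which have a neighbour in $\Lambda$. We write $\partial0=\{v:|v|=1\}$ and $K=\{v:|v|\le1\}$.

Let $X$ and $Y$ be Polish spaces, for instance finite sets or Euclidean spaces. Each carries a reference probability measure of full support, which is uniform in the finite case. Integrals and densities refer to these measures. Set $z_v=(x_v,y_v)$, and let
$$\psi:(X\times Y)^2\to(0,\infty)$$
be bounded, continuous and symmetric.

We say that $z$, with law $\mu$, is an *isotropic PMF* if for every finite $\Lambda$
$$p(z_\Lambda\,|\,z_{\Lambda^c})\ \propto\prod_{\text{edges }\{u,v\}\text{ meeting }\Lambda}\psi(z_u,z_v).\tag{1}$$
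Laws satisfying (1) are called Gibbs measures. One-site factors can be absorbed into $\psi$. For finite $X$ and $Y$, (1) thus describes all strictly positive nearest-neighbour Markov fields whose local conditional laws respect the symmetries of the lattice.

We shall make one of the following assumptions.

- **(H1)** $X$ and $Y$ are finite and $\mu$ is stationary. The Gibbs measure need not be unique.
- **(H2)** $\mu$ is the limit of its finite-lattice versions. More precisely, let $\mu_V$ have density proportional to the product of $\psi$ over the edges contained in $V$. Along every sequence of finite sets $V$ increasing to $\mathbb Z^d$, we require $E_{\mu_V}G\to E_\mu G$ for every bounded measurable function $G$ of finitely many sites.

The field $x$ is *Markovian of order $R$* if the law of each $x_v$, given $x$ at all other sites, depends only on the sites within distance $R$ of $v$. An HMF will mean a PMF in which $x$ is Markovian of order 1.

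For a finite set $\Lambda\ni0$, let
$$W_\Lambda(x_\Lambda;z_{\partial\Lambda})=\int\prod_{\text{edges }\{u,v\}\text{ meeting }\Lambda}\psi(z_u,z_v)\,dy_\Lambda .\tag{2}$$
This function is positive, bounded and continuous. We write $W_\Lambda(a)$ for its value when $x_0=a$, the other arguments being understood. Then
$$p(x_0\,|\,x_{\Lambda\setminus0},z_{\Lambda^c})=\frac{W_\Lambda(x_0)}{\int W_\Lambda(a)\,da}.\tag{3}$$
Our local conditions are the following:

$(C_\Lambda)$ *The right-hand side of (3) does not depend on $y_{\partial\Lambda}$.*

Equivalently, no ratio $W_\Lambda(a)/W_\Lambda(a')$ depends on $y_{\partial\Lambda}$. This is a property of $\psi$ alone. For $\Lambda=\{0\}$ we write $W_0$ and $(C_0)$, and the condition reads
$$p(x_0\,|\,x_{\partial0},y_{\partial0})=p(x_0\,|\,x_{\partial0}).$$

## 3 Pairwise Markov Fields vs. Hidden Markov Fields

### 3.1 A necessary and sufficient condition

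We start with the easy direction.

**Proposition 1** *Let $z$ be an isotropic PMF. Under $(C_0)$, $x$ is Markovian of order 1. Under $(C_K)$, it is Markovian of order 2.*

**Proof.** Under $(C_\Lambda)$, the density (3) is a function of $x_{\Lambda\cup\partial\Lambda}$ only. It is therefore also the density of $x_0$ given the rest of $x$. The same argument applies at every site. ■

The converse takes two steps. We first pass from the infinite lattice to a finite box, and then from that box to the set $K$.

An *observable* is a bounded measurable function $G$ of finitely many $z_v$. It is *carried by* any set which contains the corresponding sites. For a reflection $\theta$ of the lattice, we set $(\theta G)(z)=G(z\circ\theta)$.

Under (H1), let $\mathcal G$ be the set of Gibbs measures which are periodic, i.e. invariant under $q\mathbb Z^d$ for some $q\ge1$. Under (H2), let $\mathcal G=\{\mu\}$. We write $\langle G\rangle=0$ to mean that $E_\nu G=0$ for all $\nu\in\mathcal G$.

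**Proposition 2** *Let $d\ge2$ and assume (H1) or (H2). Let $G$ be an observable carried by a box $\Lambda$, and let $\theta_k$ be the reflection in the hyperplane $\{v_1=k\}$. If $\langle G\cdot\theta_kG\rangle=0$ for all large $k$, then $E_\mu[G\,|\,z_{\Lambda^c}]=0$.*

**Proof.** See Appendix A. ■

**Proposition 3** *If $(C_\Lambda)$ holds for some cube $\Lambda=[-R,R]^d$ with $R\ge1$, then $(C_K)$ holds.*

**Proof.** See Appendix B. ■

We can now state the main result.

**Theorem 1** *Let $z=(x,y)$ be an isotropic PMF on $\mathbb Z^d$, $d\ge2$, which satisfies (H1) or (H2).*

*(a) The field $x$ is Markovian of order 1 if and only if $(C_0)$ holds.*

*(b) The field $x$ is Markovian of some finite order if and only if $(C_K)$ holds. It is then Markovian of order 2.*

**Proof.** By Proposition 1, only necessity remains to be proved.

*(b)* Let $x$ be Markovian of order $R\ge1$, and let $\gamma$ be the conditional law of $x_0$ given the other sites within distance $R$.

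We first check that $\gamma$ is the law of $x_0$ given the rest of $x$ under every $\nu\in\mathcal G$. This needs a proof only under (H1), where we use an argument of van Enter et al. (1993). Being a strictly positive stationary Markov field, $x$ is Gibbsian under $\mu$ for a translation-invariant potential of finite range (Georgii 2011, Theorem 2.30). By (1), there is a constant $c$ such that $\nu(z_V)\le e^{c|\partial V|}\mu(z_V)$ for all cubes $V$. Summing over $y_V$ gives the same bound for $x_V$. So the law of $x$ under $\nu$ has zero relative entropy per site with respect to its law under $\mu$. By the variational principle, recalled in Appendix A, it is Gibbsian for the same potential.

Now let $\Lambda=[-R,R]^d$, and for bounded $f$ and $g$ set
$$G=g(x_{\Lambda\setminus0})\,\big(f(x_0)-\gamma f\big).$$
Under every $\nu\in\mathcal G$, this observable is orthogonal to all bounded functions of $(x_v)_{v\ne0}$. For $k>R$, $\theta_kG$ is such a function. Proposition 2 therefore gives
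$$E_\mu[f(x_0)\,|\,x_{\Lambda\setminus0},z_{\Lambda^c}]=\gamma f\quad\text{a.s.}$$
The right-hand side does not involve $y$. Since $(x_{\Lambda\setminus0},z_{\partial\Lambda})$ has a positive density and (3) is continuous, $(C_\Lambda)$ holds. Proposition 3 gives $(C_K)$.

*(a)* Let $x$ be Markovian of order 1. By (b), formula (3) with $\Lambda=K$ is the density of $x_0$ given the rest of $x$. By continuity, it then depends neither on $y_{\partial K}$ nor on $x_{\partial K}$.

Fix $a,a'\in X$ and $x_{\partial0}$. There is thus a constant $\kappa$ such that $W_K(a)=\kappa W_K(a')$ for all $z_{\partial K}$. Set $D=W_0(a)-\kappa W_0(a')$, which is a function of $y_{\partial0}$, and fix $z$ at the sites $\pm e_i\pm e_j$, $i\neq j$. We get
$$\int D(y_{\partial0})\,\omega(y_{\partial0})\prod_{v\in\partial0}\psi(z_v,z_{2v})\,dy_{\partial0}=0\tag{4}$$
for all values of the $z_{2v}$. Here $\omega>0$ is the product of the factors which join $\partial0$ to the fixed sites.

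In (4), set all the $z_{2v}$ equal to $(a,t)$ and integrate over $t$. This gives $\int D\,\omega\,W_0(a)\,dy_{\partial0}=0$. The same holds with $a'$, so that $\int D^2\omega\,dy_{\partial0}=0$. Hence $D\equiv0$, which is $(C_0)$. ■

**Remarks.**

- Under (H1), both tests are finite lists of polynomial identities in the values of $\psi$. For fixed $d$ and rational $\psi$, they can be checked in polynomial time.
- The theorem covers every sitewise function $x_v=h(s_v)$ of a stationary finite-valued field $s$ of the form (1). One splits the states of $s$ into equally likely copies, so that all the fibres of $h$ have the same size, and lets $y_v$ be the position within the fibre.
- Order 2 does occur. Take $X=Y=\{\pm1\}$ and $\psi=\exp J(xy'+x'y)$ with $J\neq0$. Then $p(x_0|z_{\partial0})\propto\exp(Jx_0\sum_{v\in\partial0}y_v)$, so $(C_0)$ fails. However, $y_{\partial K}$ enters $W_K$ only through a factor which does not involve $x_0$, so $(C_K)$ holds.

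### 3.2 The PMF which are HMF

We now solve the equation $(C_0)$ when neighbouring observations interact fully. Call $\psi$ *non-degenerate* if, for all $a,c\in X$, the map
$$f\mapsto\int f(t)\,\psi\big((a,t),(c,\cdot)\big)\,dt$$
is injective on bounded continuous functions. For finite $Y$, this means that each matrix $\Psi_{ac}(t,t')=\psi((a,t),(c,t'))$ is invertible.

**Proposition 4** *Under the assumptions of Theorem 1, let $\psi$ be non-degenerate. If $x$ is Markovian of some order, then it is Markovian of order 1. Under (H1), this happens if and only if*
$$\psi\big((a,t),(c,t')\big)=\varphi(a,c)\,\chi(\pi_at,\pi_ct')\tag{5}$$
*for some positive symmetric functions $\varphi,\chi$ and some permutations $\pi_a$ of $Y$.*

**Proof.** Assume $(C_K)$, and fix $x$ on $\partial0\cup\partial K$. Then (4) holds, with a single constant $\kappa$, for all values of the $y_{2v}$. Applying injectivity to one variable at a time gives $D\omega\equiv0$, hence $(C_0)$.

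Now assume (H1). Clearly (5) implies $(C_0)$. Conversely, assume $(C_0)$, fix $o,a\in X$, and set $M_c=\Psi_{ac}\Psi_{oc}^{-1}$. For all $c_1,\dots,c_{2d}\in X$, there is a constant $\kappa$ such that
$$\sum_t\prod_i\Psi_{ac_i}(t,y_i)=\kappa\sum_t\prod_i\Psi_{oc_i}(t,y_i).$$
Applying $\Psi_{oc_i}^{-1}$ to each variable $y_i$, we get
$$\sum_t\prod_{i=1}^{2d}M_{c_i}(t,t_i)=\kappa\,\mathbf 1\{t_1=\dots=t_{2d}\}.\tag{6}$$

What follows is an elementary case of the uniqueness theorem of Kruskal (1977). Applying $M_{c_1}^{-1}$ to the variable $t_1$ shows that, for each $t$, the product $\prod_{i\ge2}M_{c_i}(t,t_i)$ vanishes unless $t_2=\dots=t_{2d}$. This product has at least two factors, and no row of any $M_c$ is zero. So row $t$ of $M_c$ has exactly one non-zero entry, in a column $\pi_at$ which does not depend on $c$.

The map $\pi_a$ is a permutation because $M_c$ is invertible, and the non-zero entries are positive because $\psi$ is. By (6) with all $c_i=c$, they all have the same value $m(a,c)$. Hence
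$$\psi\big((a,t),(c,t')\big)=m(a,c)\,\psi\big((o,\pi_at),(c,t')\big).$$
Using the symmetry of $\psi$ and applying this identity once more gives (5). ■

Under (5), the fields $x$ and $w_v=\pi_{x_v}y_v$ do not interact, and they are independent if the Gibbs measure is unique. So in the non-degenerate finite case, the only isotropic HMF have the form $y_v=h(x_v,w_v)$, where the noise $w$ is a Markov field whose interaction does not involve $x$. Here are two examples.

- Let $X$ be finite, $Y=\{\pm1\}$ and $\psi=1+b(x,x')yy'$, with $b$ symmetric and $0<|b|<1$. For $d=1$, $x$ is i.i.d. whatever $b$ may be. For a stationary field in dimension $d\ge2$, (5) shows that $x$ is Markovian of some order if and only if
$$b(a,c)=b_0\,\epsilon_a\epsilon_c\quad\text{for a constant }b_0\text{ and signs }\epsilon_a.\tag{7}$$
In particular, Theorem 1(a) is false for chains.

- Let $X$ be finite, $Y=\mathbb R$ and $u=(y-m_x)/\sigma_x$, where $m_x$ and $\sigma_x>0$ are class parameters. Consider the Gaussian texture model whose edge factor, with respect to Lebesgue measure, is
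$$\varphi(x,x')\exp\Big(b(x,x')uu'-\frac{u^2+u'^2}{4d}\Big),\qquad0<|b|<\frac1{2d},$$
with $\varphi>0$ and $b$ symmetric. With a sufficiently wide Gaussian reference measure, $\psi$ is bounded. It is non-degenerate because Laplace transforms are injective. The part of $W_0$ which couples $x_0$ to $y_{\partial0}$ is $\exp\frac12\big(\sum_vb(x_0,x_v)u_v\big)^2$. So $(C_0)$ says that $b(a,c)b(a,c')$ does not depend on $a$, which is again (7). Under (H2) and for $d\ge2$, if $|b|$ varies with the classes, then $x$ is not Markovian of any order, whatever the choice of $\varphi$.

## 4 Anisotropic fields and longer interactions

One might hope to treat more general interactions by a test on a larger window. We now show that no effective test exists. In this section $d=2$, the sets $X$ and $Y$ are finite, and the product in (1) is replaced by that of a translation-invariant family of positive local factors.

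A *tile* is a unit square with coloured sides. The *blank* tile has colour 0 on all four sides. A *finite tiling* assigns a tile to each site of $\mathbb Z^2$, in such a way that facing sides have the same colour and the set of non-blank sites is finite and non-empty. No algorithm decides whether a given finite set of tiles, containing the blank one, admits a finite tiling (Kari 1994).

**Theorem 2** *Fix a sufficiently small rational $\varepsilon>0$. From any such set of tiles, one can compute a field $(x,y)$ on $\mathbb Z^2$, with rational factors in $[1-\varepsilon,1+\varepsilon]$ and a unique Gibbs measure, such that:*

- *if there is no finite tiling, then $x$ is i.i.d.;*
- *otherwise, $x$ is not Markovian of any order.*

*The factors can be taken in either of the following classes:*

*(i) each factor involves one site or one edge;*

*(ii) each factor involves a rectangle of at most $3\times4$ sites, and the family is invariant under all symmetries of the lattice.*

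*In each class it is therefore undecidable whether $x$ is Markovian of order 1, and whether it is Markovian of some order. The first question remains undecidable when $x$ is binary.*

**Proof.** See Appendix C. ■

**Remark.** In the construction for class (i), $x$ is exactly i.i.d. on every box which is too small to contain a finite tiling. So there is no computable function $N$ such that being i.i.d. on a box of side $N(|X|,|Y|)$ guarantees Markovianity. Otherwise, a search in that box would solve the tiling problem.

## 5 Triplet Markov Fields

Let now $(x,r,y)$ be a field of the form (1), in which $r$ is auxiliary. Regarding $(x,y)$ as the first component and $r$ as the second, we obtain from Theorem 1 the following result.

**Proposition 5** *Let $d\ge2$ and assume (H1) or (H2). Then $(x,y)$ is a nearest-neighbour Markov field if and only if $p(x_0,y_0\,|\,x_{\partial0},r_{\partial0},y_{\partial0})$ does not depend on $r_{\partial0}$. If $(x,y)$ is not Markovian of order 2, then it is not Markovian of any order.*

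Under (H1), and when the interaction is non-degenerate in $r$, Proposition 4 says more. Either a sitewise relabelling decouples $r$ from $(x,y)$, or no Markov field of finite order has the law of $(x,y)$.

## 6 Concluding remarks

We have obtained the following picture.

- For isotropic nearest-neighbour fields satisfying (H1) or (H2) in dimension at least two, a one-site identity separates HMF from the other PMF, and PMF from the other TMF. A marginal which is Markovian has order at most two.
- On $\mathbb Z^2$, if either the isotropy or the nearest-neighbour assumption is removed, no algorithm recognizes the Markovian marginals.

One intermediate case is left open, in which the horizontal and vertical factors are both symmetric but differ from each other. Condition $(C_0)$ is not necessary there, as one sees by stacking independent copies of the chain of section 3.2. We do not know whether that case is decidable.

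## A Proof of Proposition 2

Let $\mathcal N=\{\pm e_i\}\cup\{\pm e_i\pm e_j:i\ne j\}$. For $n\in\mathcal N$ and $k\in\mathbb Z$, the reflection
$$\theta_{n,k}(v)=v-\frac{2(n\cdot v-k)}{n\cdot n}\,n$$
is a symmetry of the lattice. Along an edge, $n\cdot v$ changes by at most 1, so the hyperplane $\{n\cdot v=k\}$ separates its two sides.

### A.1 A reflection property

**Lemma 1** *Let $G$ be an observable carried by $\{n\cdot v\le k\}$, and assume that $\langle G\cdot\theta_{n,k}G\rangle=0$. Then $\langle GA\rangle=0$ for every observable $A$ carried by $\{n\cdot v\ge k\}$.*

**Proof under (H2).** Write $\theta=\theta_{n,k}$, and let $V$ be large and invariant under $\theta$. Under $\mu_V$, given the values on the hyperplane, the two sides are independent and their laws are mirror images. The Cauchy–Schwarz inequality gives
$$(E_{\mu_V}[GA])^2\le E_{\mu_V}[G\cdot\theta G]\;E_{\mu_V}[A\cdot\theta A].$$
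It remains to let $V$ increase to $\mathbb Z^d$.

**Proof under (H1).** We use two standard facts on finite-valued fields.

The first is the variational principle. For a translation-invariant potential of finite range, the following properties of a periodic law are equivalent: it is a Gibbs measure; it maximizes entropy minus energy per site among periodic laws; it has zero relative entropy per site with respect to a stationary Gibbs measure. See Georgii (2011, Theorems 15.37 and 15.39), applied to blocks of sites.

The second is a consequence of the chain rule. For every translation-invariant total order $\prec$ on $\mathbb Z^d$, the entropy per site of a periodic law $\nu$ is
$$h(\nu)=\text{the mean over }v\text{ of }H_\nu(z_v\,|\,z_u,\ u\prec v).\tag{A.1}$$

Let $\nu\in\mathcal G$ be invariant under $q\mathbb Z^d$. We shall fold $\nu$ into another Gibbs measure $\nu'$. Set $\eta(v)=k-n\cdot v$, and choose a positive multiple $m$ of $q$ such that $G$ is carried by the slab $S=\{0\le\eta\le m\}$. Let $\phi:\mathbb Z^d\to S$ be the folding map obtained by repeated reflections in $\{\eta=0\}$ and $\{\eta=m\}$.

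Let $(z^j)_{j\in\mathbb Z}$ be a Markov chain of fields, each of law $\nu$, with the following transitions:

- for even $j$, the fields $z^{j-1}$ and $z^j$ agree on $\{\eta\le0\}$ and are independent given these values;
- for odd $j$, the same holds with $\{\eta\ge m\}$ in place of $\{\eta\le0\}$.

Define
$$z'_v=z^j_{\phi(v)}\qquad\text{for }jm\le\eta(v)\le(j+1)m.$$
The definitions agree on the common boundary of two slabs. The law $\nu'$ of $z'$ is invariant under the translations in $q\mathbb Z^d$ which are orthogonal to $n$. It is also invariant under the product of the two reflections, which is a translation parallel to $n$. So it is periodic.

*Energy.* The map $\phi$ sends edges to edges, and all edges carry the same symmetric factor $\psi$. Over one period of the folding, each edge of $S$ is covered twice, except those lying within $\{\eta=0\}$ or $\{\eta=m\}$, which are covered once. These two hyperplanes differ by a period of $\nu$. Hence $\nu'$ and $\nu$ have the same energy per site.

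*Entropy.* Order the sites by increasing $\eta$, breaking ties lexicographically. Let $\prec'$ be the image of this order $\prec$ under $\theta_{n,k}$. Take $v$ with $jm<\eta(v)\le(j+1)m$, and condition $z'_v$ on its past and, in addition, on all the fields $z^i$ with $i<j$. This can only lower the entropy. By the Markov property of the chain, we get
$$H(z'_v\,|\,z'_u,\ u\prec v)\ \ge\ \begin{cases}H_\nu(z_{\phi(v)}\,|\,z_u,\ u\prec\phi(v))&\text{for even }j,\\ H_\nu(z_{\phi(v)}\,|\,z_u,\ u\prec'\phi(v))&\text{for odd }j.\end{cases}$$
The site $\phi(v)$ runs over $\{0<\eta\le m\}$ in the first case, and over $\{0\le\eta<m\}$ in the second. Each of these sets tiles $\mathbb Z^d$ under translations which are periods of $\nu$. By (A.1), both right-hand sides have mean $h(\nu)$. So $h(\nu')\ge h(\nu)$.

The variational principle now shows that $\nu'\in\mathcal G$. Consequently
$$0=E_{\nu'}[G\cdot\theta_{n,k}G]=E[G(z^0)G(z^{-1})]=E_\nu\Big[\big(E_\nu[G\,|\,z_{\{\eta\le0\}}]\big)^2\Big].$$
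Since $A$ is carried by $\{\eta\le0\}$, we conclude that $E_\nu[GA]=0$. ■

### A.2 From one direction to the whole exterior of a box

Call an observable $G$ *$n$-null* if $\langle G\cdot\theta_{n,k}G\rangle=0$ for all large $k$.

**Step 1.** *If $G$ is $n$-null and carried by $\{n\cdot v\le k_0\}$, then $\langle GA\rangle=0$ for every $A$ carried by $\{n\cdot v>k_0\}$.*

Let $P_k$ be the statement that $\langle GA\rangle=0$ for all $A$ carried by $\{n\cdot v\ge k\}$. By Lemma 1, it holds for large $k$. Assume $P_{k+1}$, with $k\ge k_0+1$. The observable $\theta_{n,k}G$ is carried by $\{n\cdot v\ge2k-k_0\}$, and $2k-k_0\ge k+1$. So $\langle G\cdot\theta_{n,k}G\rangle=0$, and Lemma 1 gives $P_k$. By descending induction, $P_{k_0+1}$ holds.

**Step 2.** *If $G$ is $n$-null for one $n\in\mathcal N$, then it is so for all.*

Let $n\cdot n'>0$. As $k$ grows, the sites of $\theta_{n',k}G$ move to infinity in the direction $n'$, and so they enter the half-space $\{n\cdot v>k_0\}$ of Step 1. Hence $G$ is $n'$-null. Since $d\ge2$, any two elements of $\mathcal N$ are joined by a sequence in which consecutive terms have a positive scalar product. From now on we simply say that $G$ is *null*.

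**Step 3.** *Let $G$ be null and carried by $\{v_1\le k_0\}$, and let $A$ be carried by $\{v_1>k_0\}$. Then $GA$ is null.*

Set $n=e_2-e_1$, choose $k_1$ such that $G$ is carried by $\{n\cdot v\le k_1\}$, and let $\Pi=\{n\cdot v>k_1\}$. Let
$$B=\theta_{-e_1,k}(GA),$$
where $k$ is so large that $B$ is carried by $\Pi\cap\{v_1\le k_0\}$.

For all large $j$, the observable $\theta_{e_2,j}(GB)$ is also carried by $\Pi$. Step 1, applied to $G$ in the direction $n$, gives
$$\langle G\cdot B\cdot\theta_{e_2,j}(GB)\rangle=0.$$
So $GB$ is $e_2$-null, hence null. It is carried by $\{v_1\le k_0\}$, and Step 1 in the direction $e_1$ gives $\langle GB\cdot A\rangle=0$. In other words,
$$\langle GA\cdot\theta_{-e_1,k}(GA)\rangle=0$$
for all large $k$. Thus $GA$ is null.

**Step 4.** The argument of Step 3 applies to every direction $\pm e_i$. The observable $G$ of Proposition 2 is null and carried by the box $\Lambda$. Enlarge this box by one face at a time, multiplying at each stage by an observable carried by the new face. By Step 3, the product $G\prod_vf_v(z_v)$ is null for every finite family of bounded functions $f_v$ with $v\notin\Lambda$.

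A null observable has mean zero, by Step 1 with $A=1$. A monotone class argument now gives $E_\mu[G\,|\,z_{\Lambda^c}]=0$. ■

## B Proof of Proposition 3

Let $\Lambda\supset K$ be finite, let $U\subset\partial\Lambda$, and let $\mathcal E$ be the set of edges $(u,v)$ with $u\in\Lambda$ and $v\in U$. Call $U$ *admissible* if, for each $(u,v)\in\mathcal E$, the site $2v-u$ lies outside $\Lambda\cup\partial\Lambda$ and has no neighbour in $U$ other than $v$. These sites are then distinct.

**Lemma 2** *If $U$ is admissible, then $(C_{\Lambda\cup U})$ implies $(C_\Lambda)$.*

**Proof.** Fix $a,a'\in X$ and the values of $x$ on $(\Lambda\cup\partial\Lambda)\setminus0$. Since $K\subset\Lambda$, no edge of $\mathcal E$ contains 0. We may therefore set
$$x_{2v-u}=x_u\qquad\text{for }(u,v)\in\mathcal E.$$
At the other sites of $\partial(\Lambda\cup U)\setminus\partial\Lambda$, fix $z$ arbitrarily.

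By $(C_{\Lambda\cup U})$, there is a constant $\kappa$ such that $W_{\Lambda\cup U}(a)=\kappa W_{\Lambda\cup U}(a')$ for all boundary values of $y$. Fix any values of $y$ on $\partial\Lambda\setminus U$, and regard $D=W_\Lambda(a)-\kappa W_\Lambda(a')$ as a function of $y_U$. Writing $t_{uv}$ for $y_{2v-u}$, we have
$$\int D(y_U)\,\omega(y_U)\prod_{(u,v)\in\mathcal E}\psi\big(z_v,(x_u,t_{uv})\big)\,dy_U=0\quad\text{for all }(t_{uv}).\tag{B.1}$$
Here $\omega>0$ is the product of the remaining factors which meet $U$ but not $\Lambda$. By admissibility, it does not involve the $t_{uv}$.

On the other hand, (2) shows that
$$D(y_U)=\int\rho(y_\Lambda)\prod_{(u,v)\in\mathcal E}\psi\big(z_v,(x_u,y_u)\big)\,dy_\Lambda\tag{B.2}$$
for a bounded function $\rho$ which does not involve $y_U$.

In (B.1), put $t_{uv}=y_u$, multiply by $\rho(y_\Lambda)$ and integrate over $y_\Lambda$. By (B.2), we get $\int D^2\omega\,dy_U=0$. Hence $D\equiv0$, by continuity. So $W_\Lambda(a)/W_\Lambda(a')=\kappa$ for all $y_{\partial\Lambda}$. ■

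It remains to go from $K$ to $[-R,R]^d$ by admissible additions. Let
$$\Lambda_k=\{v\in\{-1,0,1\}^d:|v|\le k\},$$
so that $\Lambda_1=K$ and $\Lambda_d=[-1,1]^d$. Take $\Lambda=\Lambda_k$ and $U=\Lambda_{k+1}\setminus\Lambda_k$. Each site $2v-u$ has norm $k+2$, so it lies outside $\Lambda\cup\partial\Lambda$. One of its coordinates is $\pm2$, so $v$ is its only neighbour in $[-1,1]^d$. Hence $U$ is admissible.

For a box, the layer adjacent to any one face is admissible. We thus reach $[-R,R]^d$, and Lemma 2, applied backwards along this sequence, gives $(C_K)$. ■

## C Proof of Theorem 2

**The tiles.** We first arrange that, if a finite tiling exists, there are arbitrarily long ones. Add one bit to the colours of the west and east sides, and allow each tile with each pair of bits. The only exception is that the blank tile may not carry 0 on the west and 1 on the east. The new blank tile is the old one with both bits 0.

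A finite tiling by the new tiles projects onto a finite tiling by the old ones, because a run of 1's must start at a tile which was not blank. Conversely, in an old finite tiling one can start a run of any length at any non-blank tile.

**The model of class (i).** Let $x_v=(t_v,s_v)$, where $t_v$ is a new tile and $s_v=\pm1$. For $e\in\{\pm e_1,\pm e_2\}$, let $t_v(e)$ be the colour of the side facing $v+e$. Let $y_v$ consist of four signs $y_v^e$. Call the edge $\{v,v+e\}$ *linked* if $t_v(e)=t_{v+e}(-e)\ne0$. The factors are
$$1+\varepsilon\,s_v\prod_{e:\,t_v(e)\ne0}y_v^e\quad\text{at a non-blank site},\qquad1+\varepsilon\,y_v^e\,y_{v+e}^{-e}\quad\text{on a linked edge},$$
and 1 in all other cases.

For $\varepsilon$ below an absolute constant, Dobrushin's condition holds and the Gibbs measure is unique (Georgii 2011, chapter 8). It is then the limit of the finite-lattice models.

**The law of $x$.** Call a finite set $A$ *closed* if its tiles are non-blank, and each of their sides of non-zero colour belongs to a linked edge with both ends in $A$. Let $m(A)$ be the number of sites of $A$ plus the number of linked edges in $A$. Write $s_A=\prod_{v\in A}s_v$.

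In a finite lattice containing $A$, multiply $s_A$ by all the factors, expand the product, and average uniformly over $s$ and $y$. The average over $s$ retains only the terms which select exactly the site factors of $A$. Each $y_v^e$ occurs in at most one site factor and at most one edge factor. So the average over $y$ leaves one term, equal to $\varepsilon^{m(A)}$, if $A$ is closed, and none otherwise.

For $A=\emptyset$ the result is 1, whatever the tiles. Passing to the limit, we conclude that the $t_v$ are i.i.d. and uniform, and that
$$E[s_A\,|\,t]=\varepsilon^{m(A)}\,\mathbf 1\{A\text{ is closed}\}.\tag{C.1}$$

Closed sets are finite unions of closed connected components of the graph of linked edges, and $m$ is additive over these components. So (C.1) describes the law of $s$ given $t$ as follows. On each closed component $C$ the signs have density $1+\varepsilon^{m(C)}s_C$, independently for different components. All the remaining signs are independent and uniform.

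**The alternative.** A non-empty closed set, completed with blank tiles, is a finite tiling. If there is none, (C.1) shows that $x$ is i.i.d.

Suppose that there is one, and fix $R$. By the first paragraph, with positive probability 0 belongs to a closed component $C$ which contains a site $w$ with $|w|>R$. On this event,
$$E[s_0\,|\,t,(s_v)_{v\neq0}]=\varepsilon^{m(C)}s_{C\setminus0},$$
which changes sign with $s_w$. So $x$ is not Markovian of order $R$.

**The model of class (ii).** We let the field indicate its own directions. Add to $x_v$ a label $\ell_v\in(\mathbb Z/3\mathbb Z)^2$. Call $v$ *oriented* if one of the eight linear symmetries $g$ of $\mathbb Z^2$ satisfies
$$\ell_{v+gu}=\ell_v+u\quad\text{for all }u\in\{-1,0,1\}^2.$$
Such a $g$ is unique. Two adjacent oriented sites have the same $g$, because their $3\times3$ neighbourhoods share a $2\times2$ square.

Treat the sites which are not oriented as blank. At an oriented site, let side $e$ of the tile, and the sign $y_v^e$, face $v+ge$. Define the factors as before. Each now involves at most a $3\times4$ rectangle, and the family is invariant under all symmetries of the lattice.

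Dobrushin's condition still holds for small $\varepsilon$, and the computation leading to (C.1) is unchanged, with $(t,\ell)$ in place of $t$. A closed component has a single orientation, so it again yields a finite tiling. Conversely, each connected component of a finite tiling occurs with positive probability. The same alternative follows.

**Binary hidden fields.** In either model, keep only $s$ as the hidden field, and move the other components of $x$ into $y$. By (C.1), $s$ is i.i.d. and uniform if and only if there is no finite tiling.

A finite search detects the tile sets which have a finite tiling inside a $3\times3$ box. For all other tile sets, (C.1) shows that $s$ is i.i.d. and uniform on $K$. If $s$ is then Markovian of order 1, each $s_v$ is independent of all the others, so that $s$ is i.i.d. and uniform. A test for Markovianity of order 1 would therefore solve the tiling problem. ■

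## References

Burke, C. J. and Rosenblatt, M. (1958). A Markovian function of a Markov chain. *Ann. Math. Statist.* 29, 1112–1122.

Desbouvries, F. and Pieczynski, W. (2003). Particle filtering with pairwise and triplet Markov processes.

van Enter, A. C. D., Fernández, R. and Sokal, A. D. (1993). Regularity properties and pathologies of position-space renormalization-group transformations. *J. Stat. Phys.* 72, 879–1167.

Fröhlich, J., Israel, R., Lieb, E. H. and Simon, B. (1978). Phase transitions and reflection positivity I. *Comm. Math. Phys.* 62, 1–34.

Geiger, B. C. and Al-Bashabsheh, A. (2020). On functions of Markov random fields. *IEEE Information Theory Workshop*.

Geman, S. and Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pattern Anal. Mach. Intell.* 6, 721–741.

Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter.

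Gurvits, L. and Ledoux, J. (2005). Markov property for a function of a Markov chain: a linear algebra approach. *Linear Algebra Appl.* 404, 85–117.

Häggström, O. (2003). Is the fuzzy Potts model Gibbsian? *Ann. Inst. H. Poincaré Probab. Statist.* 39, 891–917.

Kari, J. (1994). Reversibility and surjectivity problems of cellular automata. *J. Comput. System Sci.* 48, 149–182.

Kemeny, J. G. and Snell, J. L. (1960). *Finite Markov Chains*. Van Nostrand.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18, 95–138.

Künsch, H., Geman, S. and Kehagias, A. (1995). Hidden Markov random fields. *Ann. Appl. Probab.* 5, 577–602.

Messager, A. and Miracle-Solé, S. (1977). Correlation functions and boundary conditions in the Ising ferromagnet. *J. Stat. Phys.* 17, 245–262.

Osterwalder, K. and Schrader, R. (1973). Axioms for Euclidean Green's functions. *Comm. Math. Phys.* 31, 83–112.

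Pieczynski, W. (2007). Multisensor triplet Markov chains and theory of evidence. *Int. J. Approx. Reason.* 45, 1–16.

Pieczynski, W., Benboudjema, D. and Lanchantin, P. (2002). Statistical image segmentation using triplet Markov fields. *SPIE International Symposium on Remote Sensing*.

Pieczynski, W. and Tebbache, A.-N. (2000). Pairwise Markov random fields and segmentation of textured images. *Machine Graphics and Vision* 9, 705–718.

Reeh, H. and Schlieder, S. (1961). Bemerkungen zur Unitäräquivalenz von Lorentzinvarianten Feldern. *Nuovo Cimento* 22, 1051–1068.

Scarpa, G., Molnár, A., Ge, Y., García-Ripoll, J. J., Schuch, N., Pérez-García, D. and Iblisdir, S. (2020). Projected entangled pair states: fundamental analytical and numerical limitations. *Phys. Rev. Lett.* 125, 210504.

Wang, Z. and Navascués, M. (2017). Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. arXiv:1703.05640.
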